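\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of Majorization for Changes in\\
Ritz Values and Angles Between Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a Hermitian operator on a finite dimensional inner product space,
with extreme eigenvalues $\lmin$ and $\lmax$. Let $\X$ and $\Y$ be subspaces
of equal dimension, with principal angles $\Theta(\X,\Y)$. Knyazev and
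Argentati proved that the Ritz values of $A$ on these subspaces satisfy the
weak majorization bound
$|\Lambda(P_\X A|_\X)-\Lambda(P_\Y A|_\Y)|\prec_w(\lmax-\lmin)\sin\Theta(\X,\Y)$.
Their two proofs combine Lidskii's theorem with a pinching inequality, and the
first also extends $A$ to a projector in a larger space.

We give a short proof in which the only eigenvalue inequality quoted is Weyl's
monotonicity principle. For $0\le A\le I$, we bound the changes of one sign in
excess of a threshold by $\tr(AR)$, and those of the other sign by
$\tr((I-A)R)$, where $R$ depends only on the subspaces and the threshold. The
sum of the two bounds is the theorem. The same method gives the known bound
with $\sin^2\Theta(\X,\Y)$ when one of the subspaces is $A$-invariant, and the
known bounds for the changes in the sines, the cosines, and their squares of
the angles to a third subspace.
\end{abstract}

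\noindent\textbf{AMS subject classifications.} 15A42, 15A60, 65F35

\section{Introduction}

Weak majorization compares two real vectors through the sums of their largest
entries: $x\prec_w y$ means that, for every $k$, the $k$ largest entries of $x$
add up to no more than the $k$ largest entries of $y$. It suits the
Rayleigh--Ritz method well. Replacing one basis vector of the trial subspace
usually moves all the Ritz values, so it is their combined movement that one
should estimate.

Let $\HH$ be a real or complex inner product space of dimension $n<\infty$, and
let $P_\X$ denote the orthogonal projector onto a subspace $\X$. The Ritz values
of a Hermitian operator $A$ on $\X$ are the eigenvalues of $P_\X A|_\X$. We list
them in nonincreasing order in the vector $\Lambda(P_\X A|_\X)$. The position of
a second subspace $\Y$ relative to $\X$ is described by the vector
$\Theta(\X,\Y)$ of principal angles, a notion due to Jordan \cite{jordan}.
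Knyazev and Argentati \cite[Sect.~4]{ka06} prove that if $\dim\X=\dim\Y$, then
\begin{equation}\label{eq.main}
\left|\Lambda(P_\X A|_\X)-\Lambda(P_\Y A|_\Y)\right|
\prec_w(\lmax-\lmin)\sin\Theta(\X,\Y),
\end{equation}
where $\lmin$ and $\lmax$ are the extreme eigenvalues of $A$. The purpose of
this paper is to give a simpler proof of (\ref{eq.main}).

The one dimensional case shows how our proof works. Let $x$ and $y$ be unit
vectors spanning lines at an angle $\theta$, and let $0\le A\le I$. Apart from
zeros, the eigenvalues of $xx^*-yy^*$ are $\pm\sin\theta$, so its positive part
$R$ has trace $\sin\theta$. The change in the Rayleigh quotient is
$d=x^*Ax-y^*Ay=\tr(A(xx^*-yy^*))$, and replacing $A$ by $I-A$ reverses its sign.
Since $xx^*-yy^*\le R$, we get
\[
d\le\tr(AR),\qquad -d\le\tr((I-A)R).
\]
The right-hand sides are nonnegative and add up to $\sin\theta$. Hence
$|d|\le\sin\theta$. We show that this argument carries over to any dimension
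when $R$ is taken to be the positive part of $P_\X-P_\Y-tI$, with a threshold
$t\ge0$.

Bound (\ref{eq.main}) first appears in \cite{ka03}, with an extra factor
$\sqrt2$. The proof without this factor in \cite{ka06} extends $A$ to an
orthogonal projector in $\HH^2$, which turns the Ritz values into squared cosines
of angles. These are then estimated using Lidskii's theorem, the pinching
inequality, and the singular values of differences of projectors of possibly
unequal rank. The simplest earlier proof that we know is the second proof by
Knyazev and Argentati \cite[Sect.~4.3.1]{ka10}. It works with $\sqrt A$ and
$\sqrt{I-A}$, concatenates the vector of changes with its negative, and bounds
the doubled vector by Lidskii's theorem and a generalized pinching inequality
\cite[Th.~4.5]{ka10} established for the purpose. Later papers treat related
bounds, which involve residuals \cite{zk17,msz20}, or a vector of spreads with
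$\Theta$ in place of $\sin\Theta$ \cite{msz21}.

We borrow two ideas. The use of both $A$ and $I-A$, with their square roots,
comes from \cite{ka10}. Splitting a perturbation at a threshold, and then using
monotonicity and the trace, is the device by which Li and Mathias \cite{lm99}
prove Lidskii's theorem. Our contribution is to split $P_\X-P_\Y$ \emph{before}
the operator $A$ enters. The resulting estimate is linear in $A$, so the
estimates for $A$ and $I-A$ can be added, and $A$ cancels. The pinching
inequality and the doubled vector are no longer needed, and no majorization
theorem has to be quoted.

Section \ref{s.prelim} contains the definitions and three elementary lemmas, with
their proofs. In Section \ref{s.ritz} we prove (\ref{eq.main}) as Theorem
\ref{thm.ritz}. We also obtain there the bound of \cite{ka10} with
$\sin^2\Theta(\X,\Y)$, valid when $\X$ or $\Y$ is $A$-invariant. In Section
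\ref{s.angles} we recover the other main result of \cite{ka06}, on the changes in
the angles to a third subspace.

\section{Definitions and Preliminaries}\label{s.prelim}

The statements in this section are known. We prove them so that the whole
argument can be checked here. We take for granted the spectral theorem, the
singular value decomposition, and the monotonicity principle (\ref{eq.weyl})
below.

\subsection{Weak Majorization and Monotonicity}

For a real vector $x$, let $x^\downarrow$ be its nonincreasing rearrangement. We
write $x\prec_w y$ if $\sum_{i\le k}x_i^\downarrow\le\sum_{i\le k}y_i^\downarrow$
for all $k$. If two nonnegative vectors differ in length, the shorter is padded
with zeros. Functions act on vectors entry by entry, and $a_+=\max\{a,0\}$. We
use one direction of a classical criterion; see, e.g., \cite[Ch.~4]{mo}.

\begin{lemma}\label{lem.threshold}
Let $x$ and $y$ be nonnegative vectors. If
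$\sum_i(x_i-t)_+\le\sum_i(y_i-t)_+$ for all $t\ge0$, then $x\prec_w y$.
\end{lemma}
\begin{proof}
Padding with zeros changes neither sum. For $t=y_k^\downarrow$ we have
\[
\sum_{i\le k}x_i^\downarrow\le kt+\sum_i(x_i-t)_+
\le kt+\sum_i(y_i-t)_+=\sum_{i\le k}y_i^\downarrow.\qedhere
\]
\end{proof}

For a Hermitian operator $H$ on $\HH$, let
$\Lambda(H)=[\lambda_1(H),\ldots,\lambda_n(H)]$ list its eigenvalues in
nonincreasing order. We write $H\le K$ if $K-H$ is nonnegative definite. The
positive part $H_+$ is obtained by replacing the negative eigenvalues of $H$ with
zeros, so $H_+\ge0$ and $H_+\ge H$. Weyl's monotonicity principle, which is
immediate from the min--max formula \cite[Cor.~III.2.3]{bhatia}, states that
\begin{equation}\label{eq.weyl}
H\le K\quad\text{implies}\quad\lambda_i(H)\le\lambda_i(K),\qquad i=1,\ldots,n.
\end{equation}
The next lemma is the argument of Li and Mathias \cite{lm99}.

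\begin{lemma}\label{lem.trace}
Let $H$ and $K$ be Hermitian, $E\ge0$, and $t$ real. If $H\le K+tI+E$, then
\[
\sum_{i=1}^n\bigl(\lambda_i(H)-\lambda_i(K)-t\bigr)_+\le\tr E.
\]
\end{lemma}
\begin{proof}
By (\ref{eq.weyl}), the number $\lambda_i(K+E)-\lambda_i(K)$ is nonnegative and
is at least $\lambda_i(H)-t-\lambda_i(K)$. These $n$ numbers add up to $\tr E$.
\end{proof}

\subsection{Principal Angles and Differences of Projectors}

Let $m=\min\{\dim\X,\dim\Y\}$. The principal angles
$\Theta(\X,\Y)=[\theta_1,\ldots,\theta_m]$, where
$0\le\theta_1\le\cdots\le\theta_m\le\pi/2$, are the angles whose cosines are the
$m$ largest singular values of $P_\X P_\Y$. The singular value decomposition of
the map $P_\X:\Y\to\X$ provides orthonormal bases $\{x_i\}$ of $\X$ and $\{y_j\}$
of $\Y$, the principal vectors \cite{bg73}, such that
\begin{equation}\label{eq.bases}
x_j^*y_j=\cos\theta_j\quad(j\le m),\qquad x_i^*y_j=0\quad(i\ne j).
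\end{equation}

\begin{lemma}\label{lem.diff}
The nonzero eigenvalues of $P_\X-P_\Y$ consist of a pair $\pm\sin\theta_j$ for
each $\theta_j\ne0$, together with $\dim\X-m$ copies of $1$ and $\dim\Y-m$ copies
of $-1$.
\end{lemma}
\begin{proof}
Let $D=P_\X-P_\Y$. By (\ref{eq.bases}), the subspaces $\spn\{x_j,y_j\}$,
$j\le m$, are mutually orthogonal, and
\[
Dx_j=x_j-(\cos\theta_j)\,y_j,\qquad Dy_j=(\cos\theta_j)\,x_j-y_j.
\]
If $\theta_j=0$, then $x_j=y_j$ and $Dx_j=0$. Otherwise $\spn\{x_j,y_j\}$ is an
invariant plane on which $D$ has trace $0$ and determinant $-\sin^2\theta_j$.
Any remaining basis vector, with $j>m$, satisfies $Dx_j=x_j$ or $Dy_j=-y_j$.
Finally, $D$ vanishes on $(\X+\Y)^\perp$.
\end{proof}

In particular, if $\dim\X=\dim\Y=m$ and $t\ge0$, then the operator
$R=(P_\X-P_\Y-tI)_+$ satisfies
\begin{equation}\label{eq.R}
P_\X\le P_\Y+tI+R,\qquad R\ge0,\qquad \tr R=\sum_{j=1}^m(\sin\theta_j-t)_+.
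\end{equation}

\section{Majorization for Changes in Ritz Values}\label{s.ritz}

We now multiply the first inequality in (\ref{eq.R}) on both sides by $\sqrt A$,
then by $\sqrt{I-A}$, and add the two estimates that result.

\begin{theorem}[{\cite[Sect.~4]{ka06}}]\label{thm.ritz}
Let $A$ be a Hermitian operator on $\HH$ with smallest eigenvalue $\lmin$ and
largest eigenvalue $\lmax$. For any subspaces $\X$ and $\Y$ of equal dimension,
\[
\left|\Lambda(P_\X A|_\X)-\Lambda(P_\Y A|_\Y)\right|
\prec_w(\lmax-\lmin)\sin\Theta(\X,\Y).
\]
\end{theorem}
\begin{proof}
If $\lmax=\lmin$, both sides vanish. Otherwise, replacing $A$ by
$(A-\lmin I)/(\lmax-\lmin)$, it suffices to prove the bound with the constant $1$
for $0\le A\le I$. Let $\alpha_1\ge\cdots\ge\alpha_m$ and
$\beta_1\ge\cdots\ge\beta_m$ be the Ritz values on $\X$ and $\Y$. They are
nonnegative.

Fix $t\ge0$, take $R$ from (\ref{eq.R}), and put $B=\sqrt A$. Since
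$tB^2\le tI$,
\[
BP_\X B\le BP_\Y B+tI+BRB.
\]
The operator $BP_\X B=(BP_\X)(BP_\X)^*$ has the same eigenvalues as
$(BP_\X)^*(BP_\X)=P_\X AP_\X$. Thus
$\Lambda(BP_\X B)=[\alpha_1,\ldots,\alpha_m,0,\ldots,0]$, and likewise for $\Y$.
Lemma \ref{lem.trace} gives
\begin{equation}\label{eq.plus}
\sum_{i=1}^m(\alpha_i-\beta_i-t)_+\le\tr(BRB)=\tr(AR).
\end{equation}
The operator $I-A$ also lies between $0$ and $I$. Its Ritz values are
$1-\alpha_i$ and $1-\beta_i$, both in reverse order. As $R$ does not depend on
$A$, inequality (\ref{eq.plus}) for $I-A$ reads
\begin{equation}\label{eq.minus}
\sum_{i=1}^m(\beta_i-\alpha_i-t)_+\le\tr((I-A)R).
\end{equation}
Adding (\ref{eq.plus}) and (\ref{eq.minus}), we obtain
\[
\sum_{i=1}^m\bigl(|\alpha_i-\beta_i|-t\bigr)_+\le\tr R
=\sum_{j=1}^m(\sin\theta_j-t)_+,
\]
and Lemma \ref{lem.threshold} finishes the proof.
\end{proof}

\begin{remark}
Substituting the Li--Mathias proof of Lidskii's theorem into the argument of
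\cite{ka10} would not produce the proof above. It would amount to using Lemma
\ref{lem.trace} with $E=(B(P_\X-P_\Y)B-tI)_+$. The trace of this operator is a
nonlinear function of $A$, and a further inequality is needed to combine it with
its counterpart for $I-A$. That is the role of generalized pinching. With our
choice $E=BRB$, this step is the identity $\tr(AR)+\tr((I-A)R)=\tr R$.
\end{remark}

\begin{remark}
The sharper constant of \cite[Remark~4.1]{ka06} follows as well. Passing from
$\HH$ to $\X+\Y$, and from $A$ to $P_{\X+\Y}A|_{\X+\Y}$, changes neither the Ritz
values nor the angles. Hence $\lmin$ and $\lmax$ may be taken to be the extreme
Ritz values of $A$ on $\X+\Y$.
\end{remark}

The proof in \cite{ka10} also yields a quadratic bound for an invariant subspace,
conjectured in \cite{akpp}. Ours does too, with a different choice of $R$.

\begin{theorem}[{\cite[Th.~2.1]{ka10}}]\label{thm.invariant}
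In the setting of Theorem \ref{thm.ritz}, suppose in addition that $\X$ or $\Y$
is $A$-invariant. Then
\[
\left|\Lambda(P_\X A|_\X)-\Lambda(P_\Y A|_\Y)\right|
\prec_w(\lmax-\lmin)\sin^2\Theta(\X,\Y).
\]
\end{theorem}
\begin{proof}
By symmetry, let $\X$ be invariant. We keep the normalization $0\le A\le I$ and
the notation $B$, $t$, $\alpha_i$, $\beta_i$. By (\ref{eq.bases}), the operator
$P_\X-P_\X P_\Y P_\X$ multiplies $x_j$ by $\sin^2\theta_j$ and vanishes on
$\X^\perp$. Hence $R=(P_\X-P_\X P_\Y P_\X-tI)_+$ has trace
$\sum_j(\sin^2\theta_j-t)_+$. As before,
\[
BP_\X B\le TT^*+tI+BRB,\qquad\text{where } T=BP_\X P_\Y.
\]
Invariance gives $A=P_\X AP_\X+P_{\X^\perp}AP_{\X^\perp}\ge P_\X AP_\X$, so
$T^*T\le P_\Y AP_\Y$. By (\ref{eq.weyl}),
$\lambda_i(TT^*)=\lambda_i(T^*T)\le\beta_i$ for $i\le m$. Lemma \ref{lem.trace}
therefore yields (\ref{eq.plus}) with the new $R$. Since $\X$ is also invariant
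under $I-A$, we have (\ref{eq.minus}) as well. Add the two inequalities and apply
Lemma \ref{lem.threshold}.
\end{proof}

\section{Majorization for Changes in Angles}\label{s.angles}

In \cite{ka06} the bound for Ritz values is derived from a bound for angles. We
have not used the latter, so we can go in the opposite direction. Let $\Z$ be a
subspace of any dimension. The principal vectors (\ref{eq.bases}) of the pair
$\X,\Z$ diagonalize $P_\X P_\Z|_\X$, and
\begin{equation}\label{eq.cos2}
\Lambda(P_\X P_\Z|_\X)=[\cos^2\Theta(\X,\Z),0,\ldots,0],
\end{equation}
where the number of appended zeros is $(\dim\X-\dim\Z)_+$.

\begin{theorem}[{\cite[Sect.~3]{ka06}}]\label{thm.angles}
Let $\X$, $\Y$, and $\Z$ be subspaces of $\HH$ with $\dim\X=\dim\Y$. If $f$ is
any of the functions $\cos^2$, $\sin^2$, $\sin$, $\cos$, then
\[
\left|f(\Theta(\X,\Z))-f(\Theta(\Y,\Z))\right|\prec_w\sin\Theta(\X,\Y).
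\]
\end{theorem}
\begin{proof}
For $\cos^2$, apply Theorem \ref{thm.ritz} to $A=P_\Z$ and use (\ref{eq.cos2}).
The left-hand side is the same for $\sin^2=1-\cos^2$.

For the sine we compare $P_\X-P_\Z$ with $P_\Y-P_\Z$, an idea attributed in
\cite{ka06} to Qiu and Zhang. Enlarging $\HH$ does not affect the angles, so we
may assume that $n\ge\dim\X+\dim\Z$. Lemma \ref{lem.diff} then gives
\[
\Lambda(P_\X-P_\Z)=
[1,\ldots,1,\ (\sin\Theta(\X,\Z))^\downarrow,\ 0,\ldots,0,\
-\sin\Theta(\X,\Z),\ -1,\ldots,-1],
\]
where the lengths of the five blocks depend only on $n$, $\dim\X$, and $\dim\Z$.
The same holds for $\Y$. Put $\delta=\sin\Theta(\X,\Z)-\sin\Theta(\Y,\Z)$. The
vector $\Lambda(P_\X-P_\Z)-\Lambda(P_\Y-P_\Z)$ thus consists of the pairs
$\pm\delta_j$ and zeros. For $t\ge0$ and $R$ from (\ref{eq.R}) we have
\[
P_\X-P_\Z\le(P_\Y-P_\Z)+tI+R.
\]
Lemma \ref{lem.trace} gives $\sum_j(|\delta_j|-t)_+\le\tr R$, and Lemma
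\ref{lem.threshold} proves the claim.

For the cosine, apply (\ref{eq.cos2}) to both $P_\Z$ and $P_{\Z^\perp}=I-P_\Z$.
It follows that $[\cos\Theta(\X,\Z),0,\ldots,0]$, read backwards, equals
$[\sin\Theta(\X,\Z^\perp),1,\ldots,1]$. The same holds for $\Y$, with the same
numbers of appended zeros and ones. Up to order and zero entries, the change in
the cosines for $\Z$ is therefore the change in the sines for $\Z^\perp$, which
we have just bounded.
\end{proof}

\section*{Conclusions}

For subspaces of equal dimension, the bounds of \cite{ka06} on changes in Ritz
values and in principal angles all follow from the single operator inequality
$P_\X\le P_\Y+tI+R$ by monotonicity and the trace. The argument retains the
constant $\lmax-\lmin$ and places no restriction on the angles. It does not
address the stronger statement of \cite[Conjecture~2.1]{ka10}, in which this
constant is replaced by a vector of spreads.

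\end{document}
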